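# A curvature flow approach to layered graded-response networks: the exact high-gain capacity for random inputs at every fixed width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered networks with $K$ graded-response units in the first layer and one real output are studied for $\alpha N$ input patterns with independent, standardized, subgaussian components. The width $K$ is fixed and $N\to\infty$. The capacity for storing bounded real outputs exactly, maximized over the thresholds and the output gain, is shown to equal $K$. This holds for one hidden layer with arbitrary frozen non-zero output weights and any non-affine input–output relation that is $C^2$ or piecewise linear. It holds at any depth if the relation is non-affine and analytic and the frozen upper layers are generic. For every $\alpha<K$ the gain and the normalized couplings stay bounded, and a solution is found to accuracy $\varepsilon$ with $O(N^2\log(N/\varepsilon))$ real-number operations. The learning algorithm is a random walk of the couplings, steered by a regularized mean curvature flow and followed by gradient descent.

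## 1. Introduction

A graded-response perceptron with $N$ inputs, input–output relation $g$ and gain $\gamma$ reproduces $\alpha N$ real outputs $\zeta$ exactly up to the capacity

$$\alpha_c=\bigl(1+\langle h_\zeta^2\rangle\bigr)^{-1},\qquad h_\zeta=g^{-1}(\zeta)/\gamma. \tag{1}$$

This replica result is due to Bollé, Kühn and van Mourik [1]. Bollé and Erichsen [2] recovered it in the canonical ensemble and examined the errors made beyond it. At high gain, (1) says that each coupling stores one real number. The motivation given in [2] is the use of such units in layered networks. We ask whether a layered network still stores one real number per coupling, and whether the couplings can be found.

The known constructions lose at least a constant factor. In a line of work begun by Baum [3], Bubeck, Eldan, Lee and Mikulincer [4] store $p$ real outputs with $4\lceil p/N\rceil$ rectified linear units. Madden and Thrampoulidis [5] need about $2p/N$ units, for almost any $g$. Their factor two arises from pairing each unit with a copy that cancels its output. Both results allow generic inputs of any size, and both choose the output weights. The analysis of efficient learning in the linearized regime by Montanari and Zhong [6] loses logarithmic factors.

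We prove that for random inputs nothing is lost, at any fixed width. Two hidden units store $\alpha N$ real outputs for every $\alpha<2$, three do so for every $\alpha<3$, and so on. No unit can be set aside to cancel the others, so the result is stronger than a capacity per coupling that tends to one for wide networks. Moreover, the upper layers may be prescribed in advance. The couplings and the gain stay bounded, and the learning time is linear in the size of the data up to a logarithm.

The proof first constructs non-degenerate couplings for which all patterns give nearly the *same* output. To do so we let the couplings diffuse from zero, subject to one soft linear constraint per pattern. The vector of local fields of each pattern then diffuses tangentially to a hypersurface in $\mathbb R^K$. It remains on that hypersurface if the latter moves by mean curvature, backwards in time, in a self-consistent metric. The diffusion cannot stall as long as $\alpha<K$. From its end point, gradient descent reaches all nearby outputs, and the gain magnifies these.

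Several ingredients have precedents.

- Gaussian walks constrained by the data come from discrepancy theory [7].
- Optimization by small steps from the origin is due to Subag [8]. Jekel, Sandhu and Shi [9] use steps whose covariance is built from a resolvent.
- Montanari and Subag [10] solve random equations given by isotropic Gaussian processes.
- Montanari and Zhou [11], and Huang, Sellke and Sun [12], relate algorithmically attainable field distributions to stochastic control.
- The link between tangential martingales and mean curvature flow is from [13], and the regularization we use is that of Evans and Spruck [14]. Guillen and Kobzar [15] found the same flow in online vector balancing.

Section 2 defines the problem and states the main theorem. Section 3 develops the theory for a general output function. Section 4 applies it to smooth and to piecewise linear input–output relations. Section 5 contains concluding remarks, and five technical lemmas are proved in the appendix.

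## 2. The storage problem

There are $p=\lfloor\alpha N\rfloor$ input patterns $\xi^\mu\in\mathbb R^N$. Their components are independent, with mean $0$, variance $1$ and $\mathbb E\exp[(\xi_j^\mu/b)^2]\le2$ for a fixed $b$. Gaussian and binary patterns are included. The first layer has couplings $J_{kj}$, $1\le k\le K$, and local fields

$$h^\mu=W\xi^\mu\in\mathbb R^K,\qquad W=J/\sqrt N .$$

The rest of the network is a fixed continuous function $F:\mathbb R^K\to\mathbb R$, which we call the *head*. For one hidden layer, $F(h)=\sum_k a_kg(h_k)$. With hidden thresholds $\theta\in\mathbb R^K$, output threshold $c$ and output gain $\gamma$, the task is

$$\gamma\,\bigl[F(\theta+h^\mu)-c\bigr]=\zeta^\mu,\qquad \mu=1,\dots,p. \tag{2}$$

If the output unit is itself graded, $\zeta^\mu$ stands for a preimage of the desired output.

"With high probability" (w.h.p.) refers to $N\to\infty$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Let $\Xi$ be the matrix with columns $\xi^\mu$. By [16, Theorem 4.4.5] there is a constant $\Lambda$ such that w.h.p.

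$$\|\Xi\|^2\le\Lambda p. \tag{3}$$

**Definition.** The head $F$ is *curved at* $\theta$ if one of the following holds.

- **(S)** $F$ is $C^2$ near $\theta$, and the bordered Hessian $\begin{pmatrix}\nabla^2F&\nabla F\\ \nabla F^T&0\end{pmatrix}$ is invertible at $\theta$.
- **(P)** In suitable linear coordinates $(x_1,\dots,x_{K-1},z)$ for $h$, one has $F(\theta+h)-F(\theta)=z+\sum_k\sigma_k|x_k|$ near $h=0$, with $\sigma_k=\pm1$.

Condition (S) says that the level set through $\theta$ is regular there and has non-zero Gauss curvature.

**Theorem 1.** *Let $K\ge1$, let $F$ be curved at $\theta$, and let $0<\alpha<K$. There are constants $\gamma$ and $c$, depending only on $F,\theta,\alpha,b$, such that w.h.p. the following holds for all $\zeta\in[-1,1]^p$ simultaneously. The equations (2) have a solution with $\sum_jJ_{kj}^2\le N$ for every $k$. A randomized algorithm finds such a solution, to accuracy $\varepsilon$ in $W$, with $O(N^2\log(N/\varepsilon))$ operations.*

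Operations are counted in the real-number model. One operation is charged for drawing a Gaussian variable, for evaluating a fixed function of $K$ variables, and for finding a nearest point on a bounded piece of a level set in $\mathbb R^K$. None of these tasks depends on $N$.

The converse is the usual parameter count.

**Proposition 2.** *Let $\alpha>K$.*

*(i) Suppose the output depends in a locally Lipschitz way on $W$ and on a fixed number of further parameters. Then for large $N$ the attainable vectors $\zeta$ form a Lebesgue null set.*

*(ii) Let $F$ be Lipschitz and fix $\gamma,c,\theta$. Let the $\zeta^\mu$ be i.i.d. with a bounded density, independent of the inputs. Then w.h.p. the average absolute output error exceeds a positive constant for all couplings with $\sum_jJ_{kj}^2\le N$.*

*Proof.* A locally Lipschitz image of $\mathbb R^{KN+O(1)}$ is null in $\mathbb R^p$, which gives (i). For (ii), take an $r$-net of the allowed $W$ with $(C/r)^{KN}$ points. By (3), an average error below $r$ at some $W$ implies an average error below $Cr$ at a net point. The formula for the volume of an $\ell^1$ ball bounds the probability of this, at a given point, by $(C'r)^p$. The union bound tends to zero for small $r$. ∎

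## 3. Curvature flow theory

A subset of a Euclidean space has *codimension at least $j$* if it is covered by countably many compact sets whose $r$-neighbourhoods have volume $O(r^j)$. Countable unions of submanifolds of codimension at least $j$ have this property. Recall that the zero set of a non-zero analytic function on a connected analytic manifold is covered by countably many hypersurfaces of that manifold.

**Definition.** Let $F:\mathbb R^K\to\mathbb R$ be continuous and have no local extremum. Let $G$ be a finite group of orthogonal matrices with $F\circ P=\pm F$ for each $P\in G$. Let $\Omega$ be a $G$-invariant open set on which $F$ is $C^1$ and $\nabla F\ne0$. We call $F$ *admissible* if every level set $Z=\{F=c\}$ satisfies the following conditions.

- **(A1)** $Z\cap E$ has codimension at least 1 in $E$, for every non-zero $G$-invariant subspace $E$.
- **(A2)** $Z\setminus\Omega$ has codimension at least 2.
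- **(A3)** Either (a) the set $\{h\in Z\cap\Omega: e\cdot\nabla F(h)=0\}$ has codimension at least 2 for every $e\ne0$, or (b) the unit normal $\nu=\nabla F/|\nabla F|$ satisfies $|G|^{-1}\sum_{P\in G}P\nu\nu^TP^T=I/K$ on $\Omega$.

If some $P\in G$ reverses the sign of $F$, only $c=0$ has to be checked.

**Theorem 3.** *Let $F$ be admissible and $0<\alpha<K$. There are $c\in\mathbb R$ and $\tau>0$ such that w.h.p. the following holds. For all $C^1$ functions $e_1,\dots,e_p$ on the ball $\{|h|\le1/\tau\}$ with $|e_\mu|+|\nabla e_\mu|\le\tau$, there is a matrix $W$ with $\|W\|\le2$ and*

$$|h^\mu|\le1/\tau,\qquad F(h^\mu)+e_\mu(h^\mu)=c,\qquad \mu=1,\dots,p. \tag{4}$$

*It is found to accuracy $\varepsilon$ with $O(N^2\log(N/\varepsilon))$ operations. If some $P\in G$ reverses the sign of $F$, then $c=0$.*

The functions $e_\mu$ will carry the desired outputs as well as a small change of the head. The rest of this section proves Theorem 3.

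### 3.1. One step of the walk

In Sections 3.1 and 3.2 the patterns have $n$ components and $p/n\to\beta\in(0,K)$. We identify $K\times n$ matrices with $\mathbb R^K\otimes\mathbb R^n$ and write $d_1,d_2$ for the Wasserstein distances.

Let $U_\mu=n^{-1/2}\,I\otimes\xi^\mu$, a $Kn\times K$ matrix. Given vectors $v_1,\dots,v_p\in\mathbb R^K$, let $\pi_v$ be their empirical distribution and $Y_v$ the matrix with columns $U_\mu v_\mu$. Put

$$R_v=(I+Y_vY_v^T)^{-1},\qquad C_\mu=U_\mu^TR_vU_\mu,\qquad S_{kl}=\tfrac1n\operatorname{Tr}(R_v)_{kl}, \tag{5}$$

where $(R_v)_{kl}$ is an $n\times n$ block. A Gaussian step of $W$ with covariance $R_v/n$ changes $h^\mu$ with covariance $C_\mu$, and it increases $WW^T$ by $S$ on average. If $v_\mu$ is long, $h^\mu$ hardly moves along $v_\mu$. The limits of these matrices are described by

$$\Sigma^{-1}=I+\beta\int\frac{vv^T}{1+v^T\Sigma v}\,\pi(dv),\qquad A(\Sigma,v)=\Sigma-\frac{\Sigma vv^T\Sigma}{1+v^T\Sigma v}=(\Sigma^{-1}+vv^T)^{-1}. \tag{6}$$

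**Lemma 1.** *Let $\pi$ be a probability measure on $\{|v|\le L\}$. The first equation in (6) has a unique positive definite solution $\Sigma(\pi)$. It lies in $\mathcal S=\{(1+\beta L^2)^{-1}I\preceq\Sigma\preceq I\}$, it is Lipschitz in $\pi$ for $d_1$, and*

$$K-\operatorname{tr}\Sigma=\beta\int\frac{v^T\Sigma v}{1+v^T\Sigma v}\,\pi(dv). \tag{7}$$

In particular $\operatorname{tr}\Sigma\ge K-\beta$, however long the vectors are. This is where the threshold $K$ enters.

**Lemma 2.** *For every $L$, in probability,*

$$\sup_{|v_\mu|\le L}\Bigl\{\|S-\Sigma(\pi_v)\|+\frac1p\sum_\mu\bigl\|C_\mu-A(\Sigma(\pi_v),v_\mu)\bigr\|\Bigr\}\to0 .$$

Because of the supremum, the vectors $v_\mu$ may depend on the patterns in any way.

### 3.2. Driving all patterns to one output

We shall take $v_\mu=\nabla u(t,h^\mu)$, where $u$ solves the following system on $0\le t\le1$. Here $B$ is a Brownian motion in $\mathbb R^K$.

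$$\partial_tu+\tfrac12\operatorname{tr}\bigl[A(\Sigma_t,\nabla u)\nabla^2u\bigr]=0,\qquad u(1,\cdot)=f, \tag{8}$$

$$dX_t=A\bigl(\Sigma_t,\nabla u(t,X_t)\bigr)^{1/2}dB_t,\qquad X_0=0, \tag{9}$$

$$\Sigma_t=\Sigma\bigl(\text{law of }\nabla u(t,X_t)\bigr). \tag{10}$$

For $\Sigma_t=I$, equation (8) is the time reversal of the Evans–Spruck approximation [14] to the motion of level sets by mean curvature.

**Lemma 3.** *Let $f$ be smooth and compactly supported, with $f\circ P=\pm f$ for each $P\in G$. Then (8)–(10) has a solution for which $\nabla u$, $\nabla^2u$ and $\partial_tu$ are bounded and Hölder continuous, $\Sigma_t$ commutes with $G$, and the law of $X_t$ is $G$-invariant.*

Write $\rho_W=p^{-1}\sum_\mu\delta_{W\xi^\mu}$ for the distribution of the local fields.

**Proposition 4.** *Let $F$ be admissible and $0<\beta<K$. There exist*

- *a number $c$, equal to $0$ if some $P\in G$ reverses the sign of $F$;*
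- *a non-zero matrix $0\preceq Q\preceq I$ commuting with $G$;*
- *a $G$-invariant probability measure $\rho$ on $\{F=c\}\cap\operatorname{ran}Q$ with finite second moment,*

*with the following property. For every $\omega>0$, an algorithm using $O(n^2\log n)$ operations returns w.h.p. a matrix $W^0$ such that*

$$d_2(\rho_{W^0},\rho)\le\omega,\qquad \|W^0(W^0)^T-Q\|\le\omega,\qquad \max_{k,j}|W^0_{kj}|\le n^{-1/3}. \tag{11}$$

*Proof. Step 1: the limit.* For $\delta>0$ choose a smooth, compactly supported $f_\delta$ with the symmetries of $F$ and with $|f_\delta-F|\le\delta$ on $\{|h|\le1/\delta\}$. Apply Lemma 3 to $f=f_\delta/\delta$. By Itô's formula and (8), $u(t,X_t)$ is a martingale. Its quadratic variation grows at the rate

$$v^TA(\Sigma_t,v)v=\frac{v^T\Sigma_tv}{1+v^T\Sigma_tv}\le1,\qquad v=\nabla u(t,X_t).$$

Hence $\operatorname{Var}f_\delta(X_1)\le\delta^2$.

Put $Q_\delta=\int_0^1\Sigma_t\,dt$. Then $\operatorname{tr}Q_\delta\ge K-\beta$ by (7). Since $A\preceq\Sigma_t\preceq I$, we have $\mathbb EX_1X_1^T\preceq Q_\delta\preceq I$, and $\mathbb E|X_1|^4$ is bounded uniformly in $\delta$. Along a sequence $\delta\to0$, therefore, $Q_\delta\to Q\neq0$ and the law of $X_1$ converges in $d_2$ to a $G$-invariant measure $\rho$ on $\operatorname{ran}Q$.

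For an independent copy $X_1'$, the difference $f_\delta(X_1)-f_\delta(X_1')$ tends to zero in $L^2$. Since $f_\delta\to F$ locally uniformly, $F$ equals a constant $c$ almost surely under $\rho$. A symmetry that reverses the sign forces $c=0$.

*Step 2: discrete time.* Fix a small $\delta$ in the sequence. For a probability measure $m$, let $\Sigma(t,m)$ be the solution of (6) for the image of $m$ under $\nabla u(t,\cdot)$. The coefficient

$$\sigma(t,h,m)=A\bigl(\Sigma(t,m),\nabla u(t,h)\bigr)^{1/2}$$

is bounded, Lipschitz in $(h,m)$ and Hölder in $t$. By (10), $X$ solves the McKean–Vlasov equation with this coefficient. Its Euler scheme with step $\eta$, $1/\eta\in\mathbb N$, is

$$X^{j+1}=X^j+\sigma(j\eta,X^j,m_j)(B_{(j+1)\eta}-B_{j\eta}),$$

where $X^0=0$ and $m_j$ is the law of $X^j$. By Gronwall's inequality it converges to $X$ in $L^2$, uniformly in time. So for small $\eta$, $m_{1/\eta}$ is within $\omega/2$ of $\rho$, and $\eta\sum_{j<1/\eta}\Sigma(j\eta,m_j)$ is within $\omega/2$ of $Q$. Fix such an $\eta$.

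*Step 3: the walk.* Start from $W_0=0$ and iterate

$$v_\mu=\nabla u(j\eta,W_j\xi^\mu),\qquad W_{j+1}=W_j+\sqrt{\eta/n}\;Z_j,\qquad Z_j\sim\mathcal N(0,R_v). \tag{12}$$

We claim that $\rho_{W_j}\to m_j$ in $d_2$ and $W_jW_j^T\to\eta\sum_{i<j}\Sigma(i\eta,m_i)$, both in probability. Assume this for $j$ and condition on $\Xi$ and $W_j$.

The increments of the $p$ fields are jointly Gaussian. By (3) their joint covariance has bounded norm, and its diagonal blocks are $\eta C_\mu$. For a Lipschitz function $\phi$, the Gaussian Poincaré inequality shows that $\int\phi\,d\rho_{W_{j+1}}$ has conditional variance $O(1/p)$. In its conditional mean, Lemma 2 allows us to replace $C_\mu$ by $A(\Sigma(\pi_v),v_\mu)$. By the induction hypothesis and Lemma 1, this mean tends to $\int\phi\,dm_{j+1}$.

The quantities $\int|h|^2d\rho_{W_{j+1}}$ and $W_{j+1}W_{j+1}^T$ are quadratic in $Z_j$ and have conditional variances $O(1/n)$. Their mean increments are $\eta p^{-1}\sum_\mu\operatorname{tr}C_\mu$ and $\eta S$, and Lemma 2 gives the limits of both. This proves the claim.

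Take $W^0=W_{1/\eta}$. Each of its entries is a sum of $1/\eta$ conditionally Gaussian terms of variance at most $\eta/n$. This gives the last bound in (11).

Finally, $Z_j$ can be generated as $R_v(Z'+Y_vZ'')$ with independent standard Gaussian vectors $Z',Z''$. This requires solving a linear system with bounded condition number. Accuracy $1/n$ takes $O(\log n)$ matrix–vector products, and such an error does not affect the induction. ∎

### 3.3. Non-degeneracy of the end point

The matrix $W=0$ also gives all patterns the same output, but its neighbourhood is of no use. We must show that the outputs near $W^0$ can be varied independently. The first lemma says that close to capacity the couplings have no freedom left to put many fields in a special position.

**Lemma 4.** *In Proposition 4, let $E=\operatorname{ran}Q$. Let $Z_1,Z_2\subset E$ be disjoint Borel sets of codimension at least 1 and 2 in $E$, respectively. Then $\beta\,[\rho(Z_1)+2\rho(Z_2)]\le\dim E$.*

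The second lemma uses a subspace condition familiar from the estimation of scatter matrices [17].

**Lemma 5.** *Let $\pi$ have compact support, with $\beta\,\pi(V\setminus\{0\})<\dim V$ for every non-zero subspace $V$. Let $\pi_\lambda$ be its image under $v\mapsto v/\lambda$. Then $K-\operatorname{tr}\Sigma(\pi_\lambda)\to\beta\,\pi(v\ne0)$ as $\lambda\downarrow0$.*

We now return to $N$ inputs and load $\alpha<K$. Choose $\kappa>0$ with $\alpha(1+\kappa)<K$, and put $n=\lfloor N/(1+\kappa)\rfloor$. Choose $\epsilon>0$ so small that

$$\beta=\frac K{1+\epsilon}>\max\{K-1,\ \alpha(1+\kappa)\}.$$

A further smallness condition on $\epsilon$, depending only on $\kappa,K,b$, appears below. The algorithm adds independent random $\pm1$ patterns, with $e_\mu=0$, until there are $p=\lfloor\beta n\rfloor$ patterns. It suffices to solve this larger problem.

Apply Proposition 4 to the first $n$ input components and extend $W^0$ by zero columns. The other $N-n$ components have not been used. Write $h_0^\mu=W^0\xi^\mu$. For $y=(y_\mu)\in(\mathbb R^K)^p$ set

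$$\|y\|^2=\frac1p\sum_\mu|y_\mu|^2,\qquad Ty=\frac1p\sum_\mu y_\mu(\xi^\mu)^T .$$

By (3), $\|Ty\|_F\le\sqrt\Lambda\,\|y\|$.

**Proposition 5.** *There are a bounded open set $O$ with $\overline O\subset\Omega$ and a constant $\lambda_0>0$ such that, for every sufficiently small $\omega$, w.h.p. the following holds. At most $5\epsilon p$ of the fields $h_0^\mu$ lie outside $O$. Put $v_\mu=\nabla F(h^\mu_0)$ if $h_0^\mu\in O$, and $v_\mu=0$ otherwise. Then*

$$\|Ty\|_F\ge\lambda_0\|y\|\quad\text{whenever } y_\mu\in\mathbb Rv_\mu\text{ for all but at most }6\epsilon p\text{ indices.} \tag{13}$$

*Proof. Step 1: the normals are spread out.* Let $Z=\{F=c\}$. The space $E=\operatorname{ran}Q$ is non-zero and $G$-invariant. By (A1) and Lemma 4 we have $\beta\le\dim E$, so $E=\mathbb R^K$.

Now let $Z_2\subset Z$ be any Borel set of codimension at least 2. Lemma 4 with $Z_1=Z\setminus Z_2$ gives $\rho(Z_2)\le K/\beta-1=\epsilon$. These sets are closed under countable unions, so one of them, $Z_*$, has maximal measure. By (A2) we may assume that it contains $Z\setminus\Omega$. Choose a compact $\mathcal K\subset Z\setminus Z_*$ with $\rho(\mathcal K)\ge1-2\epsilon$. Every subspace $V$ then satisfies

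$$\rho\{h\in\mathcal K:\nabla F(h)\in V\}\le\dim V/K. \tag{14}$$

In case (A3a), the left side vanishes for proper $V$ by the maximality of $Z_*$. In case (A3b), it is at most $\int_\Omega|\Pi_V\nu|^2d\rho$, where $\Pi_V$ is the orthogonal projection. By $G$-invariance this equals $\rho(\Omega)\dim V/K$.

*Step 2: few singular values are small.* Since $\beta<K$, (14) allows us to apply Lemma 5 to the law $\pi$ of $1_{\mathcal K}\nabla F$ under $\rho$. Fix $\lambda>0$ with $K-\operatorname{tr}\Sigma(\pi_\lambda)\ge\beta(1-3\epsilon)$.

Let $O$ be a thin open neighbourhood of $\mathcal K$ with $\overline O\subset\Omega$ and $\rho(\partial O)=0$. By Lemma 1, if $O$ is thin enough, the same bound holds for $1_O\nabla F$ with $4\epsilon$ in place of $3\epsilon$. The function $1_O\nabla F$ is bounded and $\rho$-almost everywhere continuous. Hence $\pi_v$ is close to its law when $\omega$ is small.

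Let $\ell_1,\dots,\ell_p$ be the singular values of $Y_v$. For the vectors $v_\mu/\lambda$, definition (5) gives

$$K-\operatorname{tr}S=\frac1n\sum_i\frac{\ell_i^2}{\lambda^2+\ell_i^2}.$$

Lemma 2 therefore shows that w.h.p.

$$\sum_{i=1}^p\frac{\lambda^2}{\lambda^2+\ell_i^2}\le5\epsilon p .$$

So at most $5\epsilon p$ columns of $Y_v$ vanish, which is the first assertion. Also, at most $10\epsilon p$ of the $\ell_i$ are smaller than $\lambda$.

Write $T=(T',T'')$ for the first $n$ and the last $N-n$ columns. We have found a space of dimension at least $(1-10\epsilon)p$, consisting of vectors with all $y_\mu\in\mathbb Rv_\mu$, on which

$$\|T'y\|_F\ge\lambda_1\|y\|,\qquad \lambda_1=\lambda\big/\bigl(\sqrt K\sup\nolimits_O|\nabla F|\bigr).$$

*Step 3: the unused inputs remove the small singular values.* For an index set $\mathcal I$ with $|\mathcal I|\le6\epsilon p$, let

$$\mathcal Y_{\mathcal I}=\{y: y_\mu\in\mathbb Rv_\mu\text{ for }\mu\notin\mathcal I\}.$$

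Its dimension is at most $p+6K\epsilon p$. By Step 2, the singular vectors of $T'|_{\mathcal Y_{\mathcal I}}$ with singular value below $\lambda_1$ span a space $\mathcal N_{\mathcal I}$ of dimension at most $16K\epsilon p$. View its elements as $K\times p$ matrices. Their rows span a subspace of $\mathbb R^p$ of dimension $d\le16K^3\epsilon n$. This subspace is independent of the block $\Xi''$ formed by the last $N-n\ge\kappa n$ rows of $\Xi$.

By [16, Theorem 4.6.1], the least singular value of $\Xi''$ on a fixed $d$-dimensional subspace is at least $\sqrt{N-n}-C_b(\sqrt d+t)$, except with probability $2e^{-t^2}$. Take $t=\sqrt{N-n}/(4C_b)$. The number of sets $\mathcal I$ is $\exp(O(Kn\,\epsilon\log(1/\epsilon)))$. So if $\epsilon$ is small in terms of $\kappa,K,b$, a union bound gives w.h.p.

$$\|T''y\|_F\ge\lambda_2\|y\|,\qquad\lambda_2=\tfrac12\sqrt{\kappa/K},$$

for all $\mathcal I$ and all $y\in\mathcal N_{\mathcal I}$.

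Finally, split $y\in\mathcal Y_{\mathcal I}$ as $y'+y''$, with $y''\in\mathcal N_{\mathcal I}$ and $y'\perp\mathcal N_{\mathcal I}$. Then

$$\|Ty\|_F\ge\lambda_1\|y'\|\qquad\text{and}\qquad\|Ty\|_F\ge\lambda_2\|y''\|-\sqrt\Lambda\|y'\|.$$

Together these give (13), with a constant that does not depend on $\omega$. ∎

### 3.4. Learning the outputs

Let $\Gamma_\mu=\{|h|\le1/\tau: F(h)+e_\mu(h)=c\}$ be the set of acceptable fields for pattern $\mu$. We use the quadratic cost

$$\mathcal E(W)=\frac1{2p}\sum_\mu\operatorname{dist}(h^\mu,\Gamma_\mu)^2 .$$

Let $\hat h^\mu$ be a point of $\Gamma_\mu$ nearest to $h^\mu$, and put $y_\mu=h^\mu-\hat h^\mu$. Thus $\mathcal E=\|y\|^2/2$. The learning rule, started from $W^0$, is

$$W\leftarrow W-\Lambda^{-1}Ty. \tag{15}$$

For a single unit this is the adaline rule applied to the local field.

*Proof of Theorem 3. Step 1: the initial cost is small.* Let $D_\tau(h)$ be the infimum of $\max_\pm|h-h^\pm|$ over all pairs with $|h^\pm|\le1/\tau$ and $\pm(F(h^\pm)-c)\ge\tau$. The segment joining such a pair meets $\Gamma_\mu$. Hence $\operatorname{dist}(h,\Gamma_\mu)\le D_\tau(h)$ for every allowed $e_\mu$.

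Since $F$ has no local extremum, $D_\tau$ is finite and 1-Lipschitz for small $\tau$, and it decreases to zero on $\{F=c\}$ as $\tau\downarrow0$. By (11),

$$\sqrt{2\mathcal E(W^0)}\le\|D_\tau\|_{L^2(\rho)}+\omega. \tag{16}$$

By dominated convergence, the right side tends to zero with $\tau$ and $\omega$.

*Step 2: the gradient is large.* Fix $\vartheta>0$ with $\lambda_0(1-\vartheta)-\vartheta\sqrt\Lambda\ge\lambda_0/2$. Choose $r>0$ such that the following holds for all small $\tau$. Whenever $h\in O$ and $|h'-h|\le r$:

- $h'$ lies in $\Omega$ and $|h'|<1/\tau$;
- $\nabla(F+e_\mu)(h')$ is non-zero and makes an angle at most $\vartheta$ with $\nabla F(h)$.

This is possible because $\overline O$ is a compact subset of $\Omega$.

If $h_0^\mu\in O$ and $|\hat h^\mu-h_0^\mu|\le r$, the Lagrange condition shows that $y_\mu$ is parallel to $\nabla(F+e_\mu)(\hat h^\mu)$. Thus $y_\mu$ is within $\vartheta|y_\mu|$ of $\mathbb Rv_\mu$. By (3), the number of indices with $|\hat h^\mu-h_0^\mu|>r$ is at most $\epsilon p$, provided that

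$$4\mathcal E(W)+2\Lambda\|W-W^0\|_F^2\le\epsilon r^2. \tag{17}$$

Under (17), therefore, $y$ is within $\vartheta\|y\|$ of a vector to which (13) applies. It follows that $\|Ty\|_F\ge\lambda_0\|y\|/2$.

*Step 3: convergence.* Keep the points $\hat h^\mu$ fixed and expand the square. By (3), one step of (15) leads to a cost of at most

$$\mathcal E-\frac{\|Ty\|_F^2}{2\Lambda}\le\Bigl(1-\frac{\lambda_0^2}{4\Lambda}\Bigr)\mathcal E .$$

The step has length at most $\sqrt{2\mathcal E/\Lambda}$. As long as (17) holds, the cost decays geometrically and the total displacement is at most $C\sqrt{\mathcal E(W^0)}$, with $C=C(\lambda_0,\Lambda)$.

Now use (16) to choose $\tau$ and $\omega$ so small that (17) holds at every step, by induction, and that the limit satisfies $\|W\|\le2$. The iterates converge geometrically to a matrix with $\mathcal E=0$, which is (4). Each step costs $O(N^2)$ operations. None of the random events used depends on the functions $e_\mu$. ∎

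## 4. Results for specific input–output relations

### 4.1. Two normal forms

For signs $\sigma_k=\pm1$, consider the heads

$$F_s(x,z)=z+\sum_{k<K}\sigma_k|x_k|^s,\qquad s=1,2.$$

We check that both are admissible. They have no local extremum because they are linear in $z$. Let $G$ be the group of sign changes of the $x_k$. Its invariant subspaces are the coordinate subspaces. On each non-zero one, $F_s$ is a non-constant polynomial in every orthant. This gives (A1).

For $s=2$ take $\Omega=\mathbb R^K$. Each level set is a graph over $x$, and $e\cdot\nabla F_2$ is a non-zero affine function of $x$ for every $e\neq0$. This gives (A2) and (A3a).

For $s=1$ take $\Omega=\{x_k\ne0\text{ for all }k\}$. The part of a level set outside $\Omega$ is a finite union of polyhedra of codimension 2, which gives (A2). The $G$-orbit of $\nabla F_1$ consists of all vectors $(\pm1,\dots,\pm1,1)$, which gives (A3b).

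*Proof of Theorem 1.* In case (S), $\nabla F(\theta)\neq0$ and the Hessian is non-degenerate on the orthogonal complement of $\nabla F(\theta)$. So there are linear coordinates $(x,z)$ in which the linear part of $F$ at $\theta$ is $z$, and the quadratic part restricted to $z=0$ is $\sum\sigma_kx_k^2$. Put $s=2$. In case (P), use the given coordinates and put $s=1$.

Let $M_\ell(x,z)$ be the vector with coordinates $(\ell x,\ell^sz)$, and define

$$F^\ell(h)=\ell^{-s}\bigl[F(\theta+M_\ell h)-F(\theta)\bigr].$$

As $\ell\downarrow0$, $F^\ell-F_s\to0$ in $C^1$ on every ball. In case (S) this is Taylor's formula, and in case (P) the difference vanishes for small $\ell$.

Let $c_0$ and $\tau$ be the constants that Theorem 3 provides for $F_s$. Fix $\ell$ so small that $\|M_\ell\|\le1/2$ and that $F^\ell-F_s$ has $C^1$ norm at most $\tau/2$ on $\{|h|\le1/\tau\}$. Apply Theorem 3 with

$$e_\mu=F^\ell-F_s-\tau\zeta^\mu/2 .$$

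It yields $W$ with $F^\ell(W\xi^\mu)=c_0+\tau\zeta^\mu/2$ for all $\mu$. The matrix $M_\ell W$ has norm at most 1 and solves (2) with $\gamma=2/(\tau\ell^s)$ and $c=F(\theta)+\ell^sc_0$. ∎

### 4.2. Hyperbolic tangent and other smooth relations

**Corollary 6.** *Theorem 1 applies, for a suitable $\theta$, to the following heads.*

*(i) $F=\sum_ka_kg(h_k)$, with any non-affine $g\in C^2(\mathbb R)$ and any non-zero $a_k$.*

*(ii) A fully connected network of any fixed depth and widths, with $K$ units in the first hidden layer and a non-affine real-analytic $g$, for almost every choice of the weights and thresholds above the first layer.*

*Proof.* (i) Where all $g''(\theta_k)\ne0$, the bordered Hessian has determinant

$$-\prod_ka_kg''(\theta_k)\cdot\sum_ka_k\frac{g'(\theta_k)^2}{g''(\theta_k)} .$$

It can be made non-zero by varying $\theta_1$, unless $g'^2/g''$ is constant on $\{g''\neq0\}$. Suppose it is constant on a maximal interval of this set. Then $g'(t)=C/(t_0-t)$ there, with $C\ne0$. The interval avoids $t_0$, so it has a finite end point. At that point $g''$ does not tend to zero, which contradicts maximality or continuity.

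(ii) Fix a point $\theta$ at which $\sum_kg(h_k)$ satisfies (S). The determinant at $\theta$ is analytic in the upper parameters, so it suffices to find one choice for which it is non-zero. Keep a single chain of units above the first layer, each operating at a point where $g'\ne0$. Then $F=\psi(\sum_kg(h_k))$, and the determinant in (i) is multiplied by $(\psi')^{K+1}\ne0$. ∎

The perceptrons of [1, 2] have no thresholds. For the hyperbolic tangent and generic output weights they are not needed here either.

**Corollary 7.** *Let $g$ be odd, real-analytic and not a polynomial, with $g'>0$. Suppose that no non-empty sum of terms $\pm a_k$ with distinct indices vanishes. Then the conclusion of Theorem 1 holds for $F=\sum_ka_kg(h_k)$ with $\theta=0$ and $c=0$.*

*Proof.* Take $G=\{\pm I\}$ and $\Omega=\mathbb R^K$. Suppose that $F$ vanishes on a line $\mathbb Rh$ with $h\neq0$. Then $\sum_ka_kh_k^j=0$ for infinitely many odd $j$. Dividing by $\max_k|h_k|^j$ and letting $j\to\infty$ produces a vanishing signed sum of the $a_k$. This is excluded, so (A1) holds by analyticity.

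The zero set of $F$ is a connected analytic hypersurface, because it is convex in the coordinates $g(h_k)$. If $e\cdot\nabla F$ vanished identically on it, the constant vector field $e$ would be tangent to it. It would then contain the line $\mathbb Re$, which we have just excluded. This gives (A3a). Now apply Theorem 3 to $F(h/2)$ with $e_\mu=-\tau\zeta^\mu$. ∎

### 4.3. Piecewise linear relations

**Corollary 8.** *Theorem 1 applies, for a suitable $\theta$, to $F=\sum_ka_kg(h_k)$ with any non-zero $a_k$ and any continuous, piecewise linear, non-affine $g$.*

This includes the rectified linear unit and the saturating relation studied in [2].

*Proof.* Put $\theta_1,\dots,\theta_{K-1}$ at a kink. Near it, $g(\theta_k+t)-g(\theta_k)=b_1t+b_2|t|$ with $b_2\ne0$. Put $\theta_K$ inside a piece of slope $b_3\ne0$. Then (P) holds with

$$x_k=|a_kb_2|\,h_k,\qquad z=b_1\sum_{k<K}a_kh_k+a_Kb_3h_K .\qquad∎$$

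## 5. Concluding remarks

For the networks of Section 4, with random inputs and a sufficiently large output gain, the capacity per input equals the width of the first layer. For non-integer $\alpha$, the least width that stores $\alpha N$ arbitrary outputs in $[-1,1]$ is therefore exactly $\lceil\alpha\rceil$.

Below this capacity, and at such a gain, the rigid, linear and quadratic cost functions of [2] all have ground-state energy zero. Although the equations are non-linear, there is no interval of loads in which arbitrary outputs can be stored but cannot be learned efficiently at any gain. The first stage of learning does not use the outputs, so one run of it serves every set of targets.

The constants come from compactness arguments and are not explicit. In particular, we do not obtain the analogue of (1) at a given finite gain. We also make no claim for $K$ growing with $N$, or for backpropagation from a random start. For several outputs the same approach leads to a curvature flow in higher codimension, where the gradient bound used in Lemma 3 is not available.

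## Appendix. Proofs of the lemmas

### A.1. Proof of Lemma 1

Put

$$M(\Sigma)=\beta\int\frac{vv^T}{1+v^T\Sigma v}\,\pi(dv),\qquad \Phi_\pi(\Sigma)=(I+M(\Sigma))^{-1}\in\mathcal S .$$

If $\Sigma\preceq e^r\Sigma'$ with $r\ge0$, then $M(\Sigma)\succeq e^{-r}M(\Sigma')$. For $0\le x\le\beta L^2$, convexity of the exponential gives

$$\frac{1+e^{-r}x}{1+x}\ge e^{-qr},\qquad q=\frac{\beta L^2}{1+\beta L^2}<1 .$$

Hence $\Phi_\pi(\Sigma)\preceq e^{qr}\Phi_\pi(\Sigma')$. So $\Phi_\pi$ is a contraction for Thompson's metric $\min\{r:e^{-r}\Sigma'\preceq\Sigma\preceq e^r\Sigma'\}$, and it has a unique fixed point.

On compact sets of positive definite matrices this metric is equivalent to the norm. On such a set, therefore,

$$\|\Sigma-\Sigma(\pi)\|\le C\|\Sigma-\Phi_\pi(\Sigma)\|. \tag{A.1}$$

The integrand of $M$ is Lipschitz in $v$, so (A.1) gives the Lipschitz dependence on $\pi$. Multiplying the first equation in (6) by $\Sigma$ and taking the trace gives (7). ∎

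### A.2. Proof of Lemma 2

*Deterministic vectors.* Let $R^{(\mu)}$ be the resolvent without pattern $\mu$, and put $C_\mu'=U_\mu^TR^{(\mu)}U_\mu$. The Sherman–Morrison formula gives $C_\mu=A(C_\mu',v_\mu)$.

The matrix $R^{(\mu)}$ is independent of $\xi^\mu$ and has norm at most 1. It differs from $R_v$ by a matrix of rank one and norm at most 1. The variance bound for quadratic forms thus gives $\mathbb E\|C_\mu'-S\|^2=O(1/n)$. It follows that $\mathbb E\|C_\mu-A(S,v_\mu)\|\to0$.

Taking block traces in $(I+Y_vY_v^T)R_v=I$ yields the exact identity

$$S+\frac1n\sum_\mu v_\mu v_\mu^TC_\mu=I. \tag{A.2}$$

Since $v^TA(S,v)=v^TS/(1+v^TSv)$, we obtain $S=\Phi_{\pi_v}(S)+o(1)$ in probability. By (A.1), the assertion holds for each deterministic $v$, at a rate that does not depend on $v$.

*Uniformity.* For matrices $0\preceq H_\mu\preceq I$ and $0\le t\le1$, let

$$\Psi(t)=\frac1n\log\det\Bigl(I+\sum_\mu U_\mu(v_\mu v_\mu^T+tH_\mu)U_\mu^T\Bigr).$$

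Then $\Psi'(0)=n^{-1}\sum_\mu\operatorname{tr}H_\mu C_\mu$. On the event (3), $|\Psi''|\le C$, and $\Psi'(0)$ is $C$-Lipschitz in $(v,H)$ for the maximum norm over $\mu$.

We argue as Guionnet and Zeitouni do [18]. We have $\Psi(t)=n^{-1}\sum_i\log(1+\ell_i^2)$, where the $\ell_i$ are the singular values of the matrix with blocks $U_\mu(v_\mu v_\mu^T+tH_\mu)^{1/2}$. This matrix is linear in $\Xi$ and is $Cn^{-1/2}$-Lipschitz for the Frobenius norm. The function $\log(1+\ell^2)$ has an integrable second derivative, so it is a difference of two even, convex, Lipschitz functions. The sum of such a function over the singular values is convex and $C\sqrt n$-Lipschitz in the matrix. Hence $\Psi(t)$ is a difference of two convex, $C/n$-Lipschitz functions of $\Xi$.

Condition on all $|\xi_j^\mu|\le\log n$. This event has probability tending to one, and the conditioning preserves independence. Talagrand's inequality [19] states that a convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $x$ with probability at most $4e^{-x^2/16}$. Thus, for fixed $t>0$, both $\Psi(t)$ and $\Psi(0)$ lie within $t^2$ of deterministic numbers, except with probability $16\exp(-c_tn^2/\log^2n)$.

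A $t$-net of the pairs $(v,H)$ has $e^{O(n)}$ points. So w.h.p., at all net points simultaneously,

$$\Psi'(0)=\frac{\Psi(t)-\Psi(0)}t+O(t)$$

is within $O(t)$ of a deterministic number. The first part of the proof identifies that number up to $O(t)$. Extending from the net by Lipschitz continuity and letting $t\to0$, we obtain

$$\sup_{v,H}\Bigl|\frac1n\sum_\mu\operatorname{tr}H_\mu\bigl[C_\mu-A(\Sigma(\pi_v),v_\mu)\bigr]\Bigr|\to0$$

in probability. Choose $H_\mu$ to be the projection on the positive spectral subspace of the bracket, and then on the negative one. This proves the assertion for the $C_\mu$. The assertion for $S$ follows from (A.2) and (6). ∎

### A.3. Proof of Lemma 3

We use the following classical facts about quasilinear parabolic equations [20, Chapters IV and VI; 21, Chapter XII]. Let $f\in C_c^\infty$ and $L=\sup|\nabla f|$. Let $a(t,v)$ be a symmetric matrix that is smooth in $v$, with $a$ and its $v$-derivatives Hölder continuous in $t$. Suppose that $c_1I\preceq a\preceq I$ and $|\partial_va|\le c_2$ for $|v|\le L+1$, where $c_1>0$. Then the problem

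$$\partial_tu+\tfrac12\operatorname{tr}[a(t,\nabla u)\nabla^2u]=0,\qquad u(1,\cdot)=f,$$

has a unique solution for which $u,\nabla u,\nabla^2u,\partial_tu$ are bounded and Hölder continuous. It has the following properties.

1. *Maximum principle.* $|\nabla u|\le L$.
2. *Ladyzhenskaya–Ural'tseva estimate.* There are $C$ and $\iota\in(0,1)$ such that
$$|\nabla u(t,h)-\nabla u(t',h')|\le C\bigl(|h-h'|+|t-t'|^{1/2}\bigr)^{\iota}.$$
They depend only on $K,c_1,c_2,f$, and not on the regularity of $a$ in $t$.
3. *Schauder estimate.* The Hölder norms of $\nabla^2u$ and $\partial_tu$ are bounded in terms of these data and of the Hölder exponent and norm of $a$ in $t$.

Let $\mathcal C$ be the set of paths $\Sigma_t\in\mathcal S$ that commute with $G$ and satisfy $\|\Sigma_t-\Sigma_{t'}\|\le C_*|t-t'|^{\iota/2}$. It is convex, and compact for the uniform norm. For such a path, $a(t,v)=A(\Sigma_t,v)$ meets the hypotheses above, with $c_1,c_2$ independent of the path and of $C_*$.

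Solve (8), and then (9), whose coefficient is Lipschitz in space. Let $\tilde\Sigma_t$ be the right side of (10). By uniqueness, $u(t,\cdot)$ has the symmetries of $f$. Hence the law of $X_t$ is $G$-invariant. Since (6) involves $v$ only through $vv^T$, the matrix $\tilde\Sigma_t$ commutes with $G$.

We have $\mathbb E|X_t-X_{t'}|^2\le K|t-t'|$. Together with Lemma 1 and property 2, this gives $\|\tilde\Sigma_t-\tilde\Sigma_{t'}\|\le C'|t-t'|^{\iota/2}$, with $C'$ independent of $C_*$. With the choice $C_*=C'$, the map $\Sigma\mapsto\tilde\Sigma$ sends $\mathcal C$ into itself.

This map is continuous. If a sequence of paths converges, property 3 and uniqueness show that the solutions $u$ and their gradients converge locally uniformly. The coefficients of (9) then converge locally uniformly and have a common Lipschitz constant, so the processes converge in $L^2$. Schauder's fixed point theorem now gives a solution of (10). ∎

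### A.4. Proof of Lemma 4

Replace $W^0$ by its projection on $E$, and put $d=\dim E$. For small $\omega$ this matrix lies w.h.p. in the set $\mathcal W$ of $d\times n$ matrices that satisfy $Q/2\preceq WW^T\preceq2Q$ and whose columns have length at most $Kn^{-1/3}$. Its field distribution is still within $\omega$ of $\rho$.

The matrix $Q$ is invertible on $E$. So, by Lindeberg's central limit theorem, every closed set $Y\subset E$ satisfies

$$\limsup_n\ \sup_{\mu,\,W\in\mathcal W}\mathbb P(W\xi^\mu\in Y)\le C\operatorname{vol}Y. \tag{A.3}$$

By inner regularity we may assume that each $Z_i$ is compact and that its $r$-neighbourhood has volume $O(r^i)$. Fix $\vartheta>0$ and let $r$ be small. By Proposition 4, w.h.p. some $W\in\mathcal W$ has at least $(\rho(Z_i)-\vartheta)p$ fields within $r$ of $Z_i$, for $i=1,2$.

Take an $r$-net of $\mathcal W$ for the Frobenius norm, contained in $\mathcal W$, with at most $(C/r)^{dn}$ points. Passing to a nearby net point moves all but $\vartheta p$ fields by at most $r\sqrt{\Lambda/\vartheta}$, by (3). Thus some net point has at least $(\rho(Z_i)-2\vartheta)p$ fields within $C_\vartheta r$ of $Z_i$, for $i=1,2$. These two neighbourhoods are disjoint for small $r$.

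By (A.3) and the independence of the patterns, the probability of this event is at most

$$(C/r)^{dn}\;3^p\,(C_\vartheta')^{p}\;r^{[\rho(Z_1)+2\rho(Z_2)-6\vartheta]\,p}.$$

If $\beta[\rho(Z_1)+2\rho(Z_2)-6\vartheta]>d$, this tends to zero for small $r$, which is a contradiction. Now let $\vartheta\to0$. ∎

### A.5. Proof of Lemma 5

The matrices $M_\lambda=\lambda^2\Sigma(\pi_\lambda)^{-1}$ satisfy

$$M_\lambda=\lambda^2I+\beta\int\frac{vv^T}{1+v^TM_\lambda^{-1}v}\,\pi(dv),$$

so they stay bounded as $\lambda\downarrow0$. Let $M$ be a subsequential limit, $V$ its range and $M^+$ its pseudoinverse.

For every $t>0$ we eventually have $M_\lambda\preceq M+tI$ along the subsequence. Hence $v^TM_\lambda^{-1}v\to\infty$ for $v\notin V$, and $\liminf v^TM_\lambda^{-1}v\ge v^TM^+v$ for $v\in V$. It follows that

$$M\preceq\beta\int_V\frac{vv^T}{1+v^TM^+v}\,\pi(dv).$$

Taking the trace against $M^+$ gives $\dim V\le\beta\,\pi(V\setminus\{0\})$. By hypothesis this forces $V=\{0\}$, so $M_\lambda\to0$. The integrand in (7) equals $v^TM_\lambda^{-1}v/(1+v^TM_\lambda^{-1}v)$, and it therefore tends to 1 for every $v\ne0$. ∎
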